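# Sharp Generalization Bounds for MK-MSVCR with Markov Samples and Arbitrary Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case excess generalization error of multi-class support vector classification and regression with multiple kernels (MK-MSVCR), trained on uniformly ergodic Markov chain (u.e.M.c.) samples. For every complexity exponent $0<s<2$, every approximation exponent and every profile of label noise, we prove upper and lower bounds that match up to constants, jointly in the sample size, the mixing time and the confidence level. Under polynomial noise the optimal rate has a phase transition, at which a logarithmic factor is necessary. For every finite positive noise exponent, the rate of the clipped output is polynomially faster than that given by the Steinwart–Christmann oracle inequality, even for independent samples.

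**Keywords:** multi-class classification, multiple kernel learning, Markov chain, minimax learning rate, chaining.

## 1. Introduction

The MSVCR method of Angulo et al. [1] handles a multi-class problem one pair of classes at a time. The two selected classes receive the labels $\pm1$, and all other classes receive the label $0$. Dong et al. [4] studied this method for dependent samples. Dong, Chen and Zhang [3] introduced its multiple kernel version. Their main theorem bounds the excess error for $m$ u.e.M.c. samples in terms of an unspecified bound on the norm of the output, and its best stated rate is $m^{-1/(1+s)}$.

General results on regularized learning also apply to this algorithm. For independent and identically distributed (i.i.d.) samples, the strongest one known to us is the oracle inequality of Steinwart and Christmann [12, Theorem 7.23]. Hang et al. [6] proved oracle inequalities for mixing processes. Grünwald and Mehta [5] treated general empirical risk minimizers, and Schölpple et al. [10] treated self-regularized methods. These fast rates describe the noise by one variance inequality, averaged over the input space. However, the curvature of the MSVCR risk changes from point to point, and averaging discards this information. This leads to the following question:

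*What is the exact learning rate of MK-MSVCR, and how does it depend on the noise and on the mixing time?*

To answer it, we split the input space according to the local noise level and run a chaining argument on each part. Talagrand's ellipsoid theorem [14] lets all parts share one norm budget, so that no logarithm is lost. The contributions are as follows.

- A generalization bound is proved for the unmodified algorithm. It needs no noise condition, no prior bound on the norm of the output and no stationary start.
- Matching lower bounds are proved for every noise profile. They identify both the exact rate of MK-MSVCR and the minimax rate over all estimators.

Section 2 describes the learning machine, and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. MK-MSVCR learning machine

Let $X$ be a compact metric space, and let $\rho$ be a distribution on $Z=X\times\{-1,0,1\}$ with marginal $\rho_X$. Given Mercer kernels $K_1,\dots,K_n$, put $\bar K=(K_1+\dots+K_n)/n$. Let $(\mathcal H,\|\cdot\|_K)$ be its reproducing kernel Hilbert space, and let $\mathcal B_R$ be the closed ball of radius $R$ in $\mathcal H$. The loss analysed in [3] is
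$$V(y,t)=C_1(1-yt)_+\mathbf 1_{\{y\ne0\}}+C_2t^2\mathbf 1_{\{y=0\}},\qquad C_1,C_2\in(0,1].$$

For a sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$, we write $E$ and $E_{\mathbf z}$ for the means under $\rho$ and under the empirical measure. The corresponding $L^2$ norms are $\|\cdot\|_\rho$ and $\|\cdot\|_{\mathbf z}$. Put $\mathcal E(f)=EV(y,f(x))$ and $\mathcal E_{\mathbf z}(f)=E_{\mathbf z}V(y,f(x))$. The output of MK-MSVCR is
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H}\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\}.\tag{1}$$

Let $\pi_M$ denote clipping to $[-M,M]$. Then $V(y,\pi_1t)\le V(y,\pi_2t)\le V(y,t)$. Clipping $f_{\mathbf z}$ does not change the decision rule of [3] for thresholds in $(0,1]$. As a theoretical benchmark we also use
$$\tilde f_{\mathbf z}\in\arg\min_{f\in\mathcal B_R}\mathcal E_{\mathbf z}(\pi_1f).\tag{2}$$

Write $\eta_y(x)=\rho(y|x)$ and $\Delta=\eta_1-\eta_{-1}$. On $[-1,1]$ the conditional risk equals a constant plus $C_2\eta_0t^2-C_1\Delta t$. Hence $\mathcal E$ is minimized by
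$$f_B=\pi_1\Big(\frac{C_1\Delta}{2C_2\eta_0}\Big),$$
read as $\operatorname{sign}\Delta$ when $\eta_0=0$. We abbreviate
$$G(f)=\mathcal E(f)-\mathcal E(f_B),\qquad G_{\mathbf z}(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_B).$$

## 3. Estimating the Generalization Bounds

**Definition 1.** A Markov chain on $Z$ with transition kernel $P$ and stationary distribution $\rho$ is a *u.e.M.c. with mixing time at most* $\tau\in\mathbb N$ if $|P^\tau(S|z)-\rho(S)|\le1/4$ for all $z$ and all measurable $S$.

Every uniformly ergodic chain has such a $\tau$, and i.i.d. samples have $\tau=1$.

**Definition 2.** The regularization error is $D(\lambda)=\min_{f\in\mathcal H}\{G(f)+\lambda\|f\|_K^2\}$, and $f_\lambda$ is the minimizer. We say that $\rho$ has *approximation exponent* $q\in(0,1]$ if $D(\lambda)\le\lambda^q$ for all $\lambda>0$.

**Definition 3.** Put $\gamma=\eta_0+|\Delta|\in[0,1]$ and $t_j=2^{-j}$. A sequence $1=F_0\ge F_1\ge\dots\ge0$ is a *noise profile* of $\rho$ if $\rho_X\{\gamma\le t_j\}\le F_j$ for all $j$.

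Every distribution has a noise profile, so this is not an additional hypothesis. Our assumption on the kernel is that of [3], with $s<2$.

**Assumption 1.** We have $\sup_x\bar K(x,x)\le1$. For some $0<s<2$ and $C_s>0$, the covering numbers of $\mathcal B_1$ in $\mathcal C(X)$ satisfy $\ln\mathcal N(\epsilon)\le C_s\epsilon^{-s}$ for all $\epsilon>0$.

Throughout the paper,
$$0<\delta\le1/16,\qquad u=\ln(1/\delta),\qquad \bar m=m/\tau.$$
The sample error is described by
$$\Psi(\lambda)=\sum_{j\ge0}\min\Big\{t_jF_j,\ \frac{(t_jF_j/\lambda)^{s/2}+u}{\bar m\,t_j}\Big\}.\tag{3}$$
The $j$-th term compares the cost of giving up on the region where $\gamma\approx t_j$ with the cost of learning there.

The positive constants $C,c$ may change from line to line. They depend only on $s,C_s,C_1,C_2$, and in Theorem 3 also on $q$.

**Theorem 1.** *Let Assumption 1 hold, and let $F$ be a noise profile of $\rho$. Let $\mathbf z$ be a u.e.M.c. sample with mixing time at most $\tau$ and any initial distribution. If $\lambda\ge u/\bar m$, then with probability at least $1-\delta$,*
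$$\mathcal E(f_{\mathbf z})-\mathcal E(f_B)+\lambda\|f_{\mathbf z}\|_K^2\le C\{D(\lambda)+\Psi(\lambda)\}.$$

Clipping removes the restriction on $\lambda$.

**Theorem 2.** *In the setting of Theorem 1, let the chain be stationary and let $\lambda>0$ be arbitrary. Each of the following holds with probability at least $1-\delta$.*

*(i) $G(\pi_1f_{\mathbf z})\le C\{D(\lambda)/\delta+\Psi(\lambda)\}$.*

*(ii) $G(\pi_1\tilde f_{\mathbf z})\le C\{\lambda R^2+\Psi(\lambda)\}$, provided that $D(\lambda)\le\lambda R^2$.*

Fix $q$, $F$ and $\tau$. Let $\mathcal P$ be the class of stationary chains with mixing time at most $\tau$ whose stationary distribution has approximation exponent $q$ and noise profile $F$. The worst-case error of an estimator $\hat f$ at confidence $1-\delta$ is
$$\mathcal R(\hat f)=\inf\Big\{\epsilon:\ \sup_{\mathcal P}\mathrm P\{G(\hat f)>\epsilon\}\le\delta\Big\}.$$
The function $\Psi$ is positive, bounded, continuous and nonincreasing. So the equation $\lambda^q=\Psi(\lambda)$ has a unique solution $\lambda_*$. Put $\epsilon_*=\lambda_*^q$.

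**Corollary 1.** *Under Assumption 1:*

*(i) $\mathcal R(f_{\mathbf z})\le C\max\{\epsilon_*,(u/\bar m)^q\}$ for $\lambda=\max\{\lambda_*,u/\bar m\}$;*

*(ii) $\mathcal R(\pi_1f_{\mathbf z})\le C\epsilon_*/\delta$ for $\lambda=\lambda_*$;*

*(iii) $\mathcal R(\pi_1\tilde f_{\mathbf z})\le C\epsilon_*$ for $R^2=\lambda_*^{q-1}$.*

The next theorem shows that (i) and (iii) are sharp, and that (ii) is sharp for fixed $\delta$.

**Theorem 3.** *For every $0<s<2$ and $C_s>0$ there are a space $X$ and a kernel satisfying Assumption 1 with the following properties, for all $q,F,\tau,\delta$ and all $m$ with $\bar m\ge2u$.*

*(i) Every estimator satisfies $\mathcal R(\hat f)\ge c\,\epsilon_*$.*

*(ii) Every estimator of the form $\hat f=\sum_{i=1}^m\alpha_i(\mathbf z)\bar K(x_i,\cdot)$ satisfies $\mathcal R(\hat f)\ge c\max\{\epsilon_*,(u/\bar m)^q\}$. This includes $f_{\mathbf z}$ with any data-dependent $\lambda$.*

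For noise of Tsybakov type the rate is explicit.

**Corollary 2.** *Let $F_j=\min\{1,Bt_j^a\}$ with $B\ge1$ and $0\le a<\infty$. Put $\nu=1-\frac s2+\frac1{a+1}$. For $\bar m\ge2u$,*
$$\epsilon_*\asymp r(\bar m)+\Big(\frac u{\bar m}\Big)^{\frac{a+1}{a+2}},\qquad
r(\bar m)=\begin{cases}\bar m^{-\frac{2q}{2q+s}},&s(a+1)>2,\\[2pt] \big(\frac{\ln\bar m}{\bar m}\big)^{\frac{2q}{2q+s}},&s(a+1)=2,\\[2pt] \bar m^{-\frac{2q}{2q\nu+s}},&s(a+1)<2.\end{cases}$$
*The implied constants depend only on $s,q,a,B$.*

*Remark 1.* For fixed $\delta$, the minimax rate is therefore $r(m/\tau)$, and the clipped output of (1) attains it. The exact rate of the unclipped output is $\max\{r(m/\tau),(\tau/m)^q\}$. By Theorem 3, no estimator can avoid the logarithm on the curve $s(a+1)=2$.

## 4. Comparisons of Learning Rates

In this section $\tau$ and $\delta$ are fixed, and the noise profile is that of Corollary 2.

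**(i) Comparison with [3].** The rate $m^{-1/(1+s)}$ of [3] corresponds to $q=1$. In that case, apart from the critical logarithm, the exact rate of the same estimator $f_{\mathbf z}$ is
$$\max\{m^{-2/(2+s)},\ m^{-(a+1)/(a+2)}\}.$$
This is polynomially faster whenever $s(a+1)>1$.

When $s(a+1)<1$, Theorem 3 shows that no estimator attains $m^{-1/(1+s)}$ uniformly. Thus that rate cannot hold for $s<1$ without a noise condition. The proof in [3, Proposition 2] uses the pointwise inequality $g^2\le2R^2g$ for the excess loss $g$, which fails where $g<0$. No result of [3] is used below.

**(ii) Comparison with [12].** The noise condition gives the global variance bound $Eg^2\lesssim(Eg)^{a/(a+1)}$ for the clipped excess loss. For i.i.d. samples, [12, Theorem 7.23] then gives the clipped output the rate
$$\max\{m^{-2q/(2q\nu_0+s)},\ m^{-q}\},\qquad \nu_0=1+\frac{1-s/2}{a+1}.$$
We have $\nu_0>1$ and $\nu_0-\nu=\frac{sa}{2(a+1)}$. Hence $r(m)$ is polynomially faster for all $0<a<\infty$, $0<s<2$ and $0<q\le1$.

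The theorem in [12] holds under weaker hypotheses, namely the global variance bound and empirical $L^2$ entropy. Our gain comes from using the pointwise variance and the uniform entropy of Assumption 1.

**Table 1.** Learning rates for $q=s=1$

| Noise exponent | Stated in [3] | From [12] (i.i.d., clipped) | Exact rate (u.e.M.c., unclipped) |
|---|---|---|---|
| $a=1/2$ | $m^{-1/2}$ | $m^{-6/11}$ | $m^{-3/5}$ |
| $a=1$ | $m^{-1/2}$ | $m^{-4/7}$ | $(\ln m/m)^{2/3}$ |
| $a=3$ | $m^{-1/2}$ | $m^{-8/13}$ | $m^{-2/3}$ |

**(iii) Comparison with [2].** Audibert and Tsybakov used dyadic level sets of the margin in binary classification. They also showed that uniform entropy can give faster rates than $L^p$ entropy. These ideas are the closest precedent for our splitting of the input space. Their results concern the misclassification error of plug-in type rules with i.i.d. samples, and do not cover (1).

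## 5. Conclusions

The function (3) determines, up to constants, both the worst-case error of MK-MSVCR and the minimax error, for every noise profile. Dependence costs exactly the replacement of $m$ by $m/\tau$.

The lower bounds are worst-case over kernels satisfying Assumption 1, so a particular kernel may allow faster rates. The error is measured under the stationary distribution of the chain. We have not treated $s\ge2$ or the adaptive choice of $\lambda$, and we do not claim that the factor $1/\delta$ in Theorem 2(i) is sharp.

## Appendix A

This appendix establishes three lemmas and two uniform deviation bounds. All chains in it are stationary, and $\kappa=1/s-1/2>0$.

**Lemma 1.** *Let $|t|\le2$ and $g=V(y,t)-V(y,f_B(x))$. Then $\gamma(x)E(g^2|x)\le CE(g|x)$.*

**Proof:** First let $|t|\le1$, and put $Q(t)=C_2\eta_0t^2-C_1\Delta t$. Since $f_B$ minimizes $Q$ on $[-1,1]$,
$$E(g|x)=C_2\eta_0(t-f_B)^2+|Q'(f_B)|\,|t-f_B|.\tag{4}$$
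Here $|Q'(f_B)|\ge C_1|\Delta|-2C_2\eta_0$ and $|t-f_B|\le2$. Therefore
$$E(g|x)\ge\max\{C_2\eta_0,\ C_1|\Delta|/2\}(t-f_B)^2\ge c\gamma(t-f_B)^2.$$
The claim follows because $|g|\le2|t-f_B|$.

For $|t|\le2$, write $g=g'+g''$ with $g''=V(y,t)-V(y,\pi_1t)\in[0,3]$. Then $g^2\le2g'^2+6g''$, and the first case applies to $g'$. ∎

The next lemma is a known type of Bernstein inequality; see Lezaud [7] and Paulin [9]. We include a short spectral proof.

**Lemma 2.** *For bounded measurable $g$ and $v>0$, with probability at least $1-2e^{-v}$,*
$$|E_{\mathbf z}g-Eg|\le9\|g\|_\rho\sqrt{v/\bar m}+24\|g\|_\infty v/\bar m.$$

**Proof:** Let $\Pi g=Eg$. The operator $P^{3\tau}-\Pi=(P^\tau-\Pi)^3$ has norm at most $1/8$ on $L^\infty(\rho)$ and at most $2$ on $L^1(\rho)$. By the Riesz–Thorin theorem, its norm on $L^2(\rho)$ is at most $1/2$.

Let $Eh=0$, $|h|\le1/4$ and $\sigma^2=Eh^2$. Then $Ee^{2h}\le1+4\sigma^2$, $|e^{2h}-1|\le4|h|$ and $e^{2h}\le2$. For a constant $b$ and a centered function $\phi$, it follows that
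$$\|e^hP^{3\tau}(b+\phi)\|_\rho^2\le b^2(1+4\sigma^2)+4|b|\sigma\|\phi\|_\rho+\tfrac12\|\phi\|_\rho^2\le(1+12\sigma^2)\|b+\phi\|_\rho^2.$$
For $k$ observations spaced $3\tau$ apart, the expectation of $\exp\sum h(z_i)$ is thus $\langle1,(e^hP^{3\tau})^k1\rangle_\rho\le e^{6k\sigma^2}$. Hölder's inequality over the $3\tau$ residue classes bounds the expectation of $\exp(\bar mE_{\mathbf z}h/3)$ by $\exp(2\bar m\sigma^2)$.

Take $h=\pm\xi(g-Eg)$ with $0<\xi\le1/(8\|g\|_\infty)$. By Markov's inequality, with probability at least $1-2e^{-v}$,
$$|E_{\mathbf z}g-Eg|\le6\xi\|g\|_\rho^2+3v/(\xi\bar m).$$
Now choose $\xi=\min\{\sqrt{v/\bar m}/\|g\|_\rho,\ 1/(8\|g\|_\infty)\}$. ∎

The third lemma is a form of Talagrand's ellipsoid theorem [14]. Its proof is in the spirit of van Handel's interpolation method [16]. Ordinary nets would bound each term of the sum below, but not the sum itself.

**Lemma 3.** *There are sets $\{0\}\subset T_0\subset T_1\subset\dots\subset\mathcal C(X)$ with $|T_l|\le e^{2^l}$ such that*
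$$\sum_{l\ge0}2^{2l/s}\min_{h\in T_l}\|f-h\|_\infty^2\le C\qquad\text{for all }f\in\mathcal B_1.$$

**Proof:** For integers $i,k\ge1$, fix a $2^{-i}$-net $N_{i,k}$ of $\mathcal B_{2^{-i}k^{1/s}}$ with at most $e^{C_sk}$ elements.

Let $f\in\mathcal B_1$. For $i\in\mathbb Z$, let $h_i$ be the element of least norm in the closed convex set $\{h\in\mathcal H:\|h-f\|_\infty\le2^{-i}\}$. The numbers $\|h_i\|_K$ are nondecreasing and at most $1$. Hence $\omega_i=(\|h_i\|_K^2-\|h_{i-4}\|_K^2)^{1/2}$ satisfies $\sum_{i\ge1}\omega_i^2\le4$.

We construct functions $\varphi_i$ with $\|\varphi_i-f\|_\infty\le2^{1-i}$, starting from $\varphi_0=0$. Given $\varphi_{i-1}$, the closed convex set
$$\{h\in\mathcal H:\|h-\varphi_{i-1}\|_\infty\le5\cdot2^{-i}\}$$
contains $h_i$. Its element $h_i'$ of least norm depends only on $i$ and $\varphi_{i-1}$. Since $\|h_i'-f\|_\infty\le9\cdot2^{-i}$, we have $\|h_i'\|_K\ge\|h_{i-4}\|_K$. The projection inequality in Hilbert space now gives
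$$\|h_i-h_i'\|_K^2\le\|h_i\|_K^2-\|h_i'\|_K^2\le\omega_i^2.$$
Put $k_i=\lfloor(2^i\omega_i)^s\rfloor+1$. Define $\varphi_i$ as $h_i'$ plus an element of $N_{i,k_i}$ within distance $2^{-i}$ of $h_i-h_i'$. Then $\|\varphi_i-f\|_\infty\le2^{1-i}$, as required.

Let $L_0=0$ and $L_i=k_1+\dots+k_i$. Define $T_l$ as the set of all $\varphi_i$, over all $f$ and $i$, for which $L_i\le L:=2^l/(C_s+1)$. At most $2^L$ finite sequences of positive integers have sum at most $L$. Each of them yields at most $e^{C_sL}$ functions. So $|T_l|\le e^{2^l}$.

If $L_{i-1}\le2^l/(C_s+1)<L_i$, the distance from $f$ to $T_l$ is at most $2^{2-i}$. The sum in the lemma is therefore at most $C\sum_{i\ge1}(2^{-is}L_i)^{2/s}$. Finally,
$$2^{-is}L_i\le\sum_{k=1}^i2^{-(i-k)s}(\omega_k^s+2^{-ks}),$$
and Young's convolution inequality in $\ell^{2/s}$ completes the proof. ∎

From now on we write
$$w_j=t_jF_j,\qquad d_j=(w_j/\lambda)^{s/2},\qquad b_j=\frac{d_j+u}{\bar mt_j},$$
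so that $\Psi=\Psi(\lambda)=\sum_j\min\{w_j,b_j\}$. These numbers satisfy
$$w_{j+1}\le w_j/2,\qquad d_{j+1}\le2^{-s/2}d_j,\qquad b_{j+1}\le2b_j.$$
Let $J$ be the least index with $w_J\le b_J$. If $J\ge1$, then
$$w_J\le\Psi,\qquad\sum_{j\le J}b_j\le3\Psi,\qquad\Psi\le\sum_{j<J}b_j+2w_J\le5\sum_{j<J}b_j.\tag{5}$$

**Proposition 1.** *Fix $R,\lambda>0$ and $M\in\{1,2\}$. With probability at least $1-\delta/8$, all $f\in\mathcal B_R$ satisfy*
$$|G_{\mathbf z}(\pi_Mf)-G(\pi_Mf)|\le\tfrac12G(\pi_Mf)+C\Psi+CR\sqrt{\lambda\Psi}.$$

**Proof:** Put $g_f=V(y,\pi_Mf(x))-V(y,f_B(x))$. Then $|g_f|\le4$ and $|g_f-g_h|\le4\min\{\|f-h\|_\infty,1\}$. If $J=0$, then $\Psi\ge1$ and the claim is trivial. Assume $J\ge1$.

*Step 1: the partition.* Let $X_j=\{t_{j+1}<\gamma\le t_j\}$ for $j<J$, and let $X_J=\{\gamma\le t_J\}$. Denote their indicators by $\mathbf 1_j$, so that $E\mathbf 1_j\le F_j$. Let $l_j$ be the least integer with $2^{l_j}\ge d_j+u+J-j$. By (5) and $\sum_{j\le J}(J-j)/t_j\le2/t_J$,
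$$S:=\sum_{j\le J}\frac{2^{l_j}}{\bar mt_j}\le C\Psi.$$

For each $j\le J$ and $l\ge l_j$, apply Lemma 2 with $v=8\cdot2^l$ to the functions
$$\mathbf 1_j,\qquad g_h\mathbf 1_j,\qquad(g_{h'}-g_h)\mathbf 1_j\qquad(h\in RT_l,\ h'\in RT_{l+1}).$$
There are at most $3e^{3\cdot2^l}$ of them. The total failure probability is at most
$$\sum_{j\le J}\sum_{l\ge l_j}6e^{-5\cdot2^l}\le12\sum_{j\le J}e^{-5(u+J-j)}\le\delta/8.$$
We work on the complementary event. In particular, $E_{\mathbf z}\mathbf 1_j\le C(F_j+2^{l_j}/\bar m)$.

*Step 2: chaining on $X_j$.* Let $f\in\mathcal B_R$, let $f_l$ be a nearest point to $f$ in $RT_l$, and put $\alpha_l=\|f-f_l\|_\infty$. The $\alpha_l$ are nonincreasing. By Lemma 3, $\beta_l=2^{l/s}\alpha_l$ satisfies $\sum_l\beta_l^2\le CR^2$.

Let $L$ be the least integer with $L\ge l_j$ and $2^L\ge\bar mF_j$. On $X_j$ we decompose
$$g_f=g_{f_{l_j}}+\sum_{l_j\le l<L}(g_{f_{l+1}}-g_{f_l})+(g_f-g_{f_L}).$$

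- The first term is bounded by $4$, and $\|g_{f_{l_j}}\mathbf 1_j\|_\rho\le\|g_f\mathbf 1_j\|_\rho+4\alpha_{l_j}\sqrt{F_j}$.
- The $l$-th increment has supremum norm at most $8\alpha_l$ and $L^2$ norm at most $8\alpha_l\sqrt{F_j}$. Since $2^l<\bar mF_j$, its deviation is at most $C\alpha_l\sqrt{F_j2^l/\bar m}$.
- The true and empirical means of the last term are at most $C\alpha_LF_j+C2^{l_j}/\bar m$ in absolute value. Moreover $F_j\le\sqrt{F_j2^L/\bar m}$.

Together these estimates give
$$|(E-E_{\mathbf z})g_f\mathbf 1_j|\le C\Big\{\|g_f\mathbf 1_j\|_\rho\sqrt{\frac{2^{l_j}}{\bar m}}+\frac{2^{l_j}}{\bar m}+\sum_{l\ge l_j}\alpha_l\sqrt{\frac{F_j2^l}{\bar m}}\Big\}.\tag{6}$$

*Step 3: summation over $j$.* For $j<J$ we have $t_j\le2\gamma$ on $X_j$. Lemma 1 thus gives
$$\sum_{j\le J}t_j\|g_f\mathbf 1_j\|_\rho^2\le CEg_f+16w_J.$$
By the Cauchy–Schwarz inequality, the first two terms of (6) contribute in total at most
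$$C\sqrt{S(Eg_f+w_J)}+CS\le\tfrac12Eg_f+C\Psi.$$

For the third term, put $\Theta_{jl}=(d_j/2^l)^\kappa\mathbf 1_{\{d_j\le2^l\}}$. Since $F_j=\lambda d_j^{2/s}/t_j$, for $l\ge l_j$ we have
$$\alpha_l\sqrt{F_j2^l/\bar m}\le\sqrt\lambda\,\sqrt{b_j}\,\Theta_{jl}\,\beta_l.$$
Because $\kappa>0$ and $d_{j+1}\le2^{-s/2}d_j$, all row and column sums of $\Theta$ are at most $C$. The Schur test and (5) yield
$$\sum_{j\le J}\sum_l\sqrt{b_j}\,\Theta_{jl}\,\beta_l\le C\Big(\sum_{j\le J}b_j\Big)^{1/2}\Big(\sum_l\beta_l^2\Big)^{1/2}\le CR\sqrt\Psi.$$
This proves the proposition. ∎

It remains to control the part of the loss that clipping removes. Put $U_f=V(y,f(x))-V(y,\pi_1f(x))$ and
$$\psi_f=\begin{cases}(|f(x)|-1)_+,&y=0,\\ \min\big\{(-yf(x)-1)_+,\ (-yf(x)-1)_+^{1/2}\big\},&y\ne0.\end{cases}$$
Checking the two cases gives $|\psi_f-\psi_h|\le\|f-h\|_\infty$, $0\le\psi_f\le\|f\|_\infty$, and
$$c\,\psi_f^2\le U_f\le\|f\|_\infty^2,\qquad V(y,f(x))-V(y,\pi_2f(x))\le4\psi_f^2.\tag{7}$$
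The following estimate is a Markov chain analogue of the optimistic bounds of Srebro et al. [11].

**Proposition 2.** *Fix $R>0$. With probability at least $1-\delta/8$, all $f\in\mathcal B_R$ satisfy*
$$\|\psi_f\|_\rho\le\|\psi_f\|_{\mathbf z}+CR\sqrt{u/\bar m}.$$

**Proof:** Let $\xi$ and $\zeta\ge0$ be fixed bounded functions with $|\xi|\le\alpha\zeta$. We first show that, with probability at least $1-4e^{-v}$,
$$|E\xi-E_{\mathbf z}\xi|\le C\alpha\sqrt{v/\bar m}\,(\|\zeta\|_\rho+\|\zeta\|_{\mathbf z}).\tag{8}$$
The set $\Omega=\{\zeta>\|\zeta\|_\rho\sqrt{\bar m/v}\}$ has $\rho(\Omega)\le v/\bar m$. Lemma 2 bounds the deviation of $\xi\mathbf 1_{\Omega^c}$ by $33\alpha\|\zeta\|_\rho\sqrt{v/\bar m}$. It also gives $E_{\mathbf z}\mathbf 1_\Omega\le34v/\bar m$. Applying the Cauchy–Schwarz inequality to $E|\xi|\mathbf 1_\Omega$ and $E_{\mathbf z}|\xi|\mathbf 1_\Omega$ proves (8).

Take $f_l$ as in Proposition 1. Let $\bar\alpha_l=CR2^{-l/s}$, with $C\ge1$ so large that $\|f-f_l\|_\infty\le\bar\alpha_l$ for all $f\in\mathcal B_R$. Put $\chi_{-1}=0$, and $\chi_l=(\psi_{f_l}-\bar\alpha_l)_+$ for $l\ge0$. Then $0\le\psi_f-\chi_l\le2\bar\alpha_l$ for $l\ge-1$, and hence
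$$|\chi_l^2-\chi_{l-1}^2|\le2\bar\alpha_{l-1}(\chi_l+\chi_{l-1}).$$

At most $e^{2^{l+1}}$ pairs $(\chi_{l-1},\chi_l)$ occur. Apply (8) to each pair with $\xi=\chi_l^2-\chi_{l-1}^2$, $\zeta=\chi_l+\chi_{l-1}$ and $v=4(2^l+u)$. The total failure probability is less than $\delta/8$. Since $\zeta\le2\psi_f$, summing over $l\ge0$ gives
$$\big|\|\psi_f\|_\rho^2-\|\psi_f\|_{\mathbf z}^2\big|\le CR\sum_{l\ge0}2^{-l/s}\sqrt{\frac{2^l+u}{\bar m}}\ \big(\|\psi_f\|_\rho+\|\psi_f\|_{\mathbf z}\big).$$
As $s<2$, the series is at most $C\sqrt{u/\bar m}$. The claim follows. ∎

## Appendix B

**Proof of Theorem 1:** Put $\epsilon=D(\lambda)+\Psi$ and $R^2=A\epsilon/\lambda$, where $A\ge2$ is a constant chosen below. Then $\|f_\lambda\|_K^2\le D(\lambda)/\lambda<R^2$. We claim that, with probability at least $1-\delta$, for all $f\in\mathcal B_R$ and $M\in\{1,2\}$,
$$|G_{\mathbf z}(\pi_Mf)-G(\pi_Mf)|\le\tfrac12G(\pi_Mf)+C\sqrt A\,\epsilon,\tag{9}$$
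$$\|\psi_f\|_\rho\le\|\psi_f\|_{\mathbf z}+CR\sqrt{u/\bar m},\tag{10}$$
$$E_{\mathbf z}U_{f_\lambda}\le C\epsilon.\tag{11}$$
Here $C$ does not depend on $A$.

*Stationary start.* Propositions 1 and 2 give (9) and (10). We have $EU_{f_\lambda}\le D(\lambda)$ and $0\le U_{f_\lambda}\le D(\lambda)/\lambda$. Since $\lambda\ge u/\bar m$, Lemma 2 with $v=2u$ gives (11). The total failure probability is at most $\delta/2$.

*Arbitrary start.* Let $k=\tau\lceil\log_2(2/\delta)\rceil$. The law of $z_{k+1}$ is within $\delta/2$ of $\rho$ in total variation. So the chain can be coupled with a stationary one in such a way that, with probability at least $1-\delta/2$, they agree after time $k$. The two samples then differ in a fraction $\phi\le C\min\{1,u/\bar m\}\le C\Psi$ of their entries. This changes $G_{\mathbf z}(\pi_Mf)$ by at most $8\phi$, $\|\psi_f\|_{\mathbf z}$ by at most $R\sqrt\phi$, and $E_{\mathbf z}U_{f_\lambda}$ by at most $\phi D(\lambda)/\lambda\le CD(\lambda)$. The claim follows.

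*Bounding the norm.* By (9) and (11),
$$G_{\mathbf z}(f_\lambda)+\lambda\|f_\lambda\|_K^2\le C\sqrt A\,\epsilon.$$
Let $f\in\mathcal B_R$ be any function whose objective value in (1) is at most that of $f_\lambda$. We have $G_{\mathbf z}(f)=G_{\mathbf z}(\pi_1f)+E_{\mathbf z}U_f$ and $G_{\mathbf z}(f)\ge G_{\mathbf z}(\pi_2f)$. Applying (9) with both values of $M$ gives
$$G(\pi_2f)+E_{\mathbf z}U_f+\lambda\|f\|_K^2\le C'\sqrt A\,\epsilon,\tag{12}$$
with $C'$ independent of $A$. Fix $A=2+C'^2$.

We now use a standard convexity argument, as in [13]. If $\|f_{\mathbf z}\|_K>R$, the segment from $f_\lambda$ to $f_{\mathbf z}$ contains a function of norm $R$ whose objective value is at most that of $f_\lambda$. Then (12) gives $A\le C'\sqrt A$, a contradiction. Hence $f_{\mathbf z}\in\mathcal B_R$, and (12) holds for $f_{\mathbf z}$.

*Removing the clipping.* By (7), (10) and (12),
$$G(f_{\mathbf z})\le G(\pi_2f_{\mathbf z})+4\|\psi_{f_{\mathbf z}}\|_\rho^2\le C\big(\epsilon+E_{\mathbf z}U_{f_{\mathbf z}}+R^2u/\bar m\big)\le C\epsilon.\qquad∎$$

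**Proof of Theorem 2:** (i) Repeat the proof of Theorem 1 for a stationary chain, with $\epsilon=D(\lambda)/\delta+\Psi$. Markov's inequality now gives (11), with failure probability at most $\delta/8$, for every $\lambda>0$. So (12) holds for $f_{\mathbf z}$. It remains to note that $G(\pi_1f_{\mathbf z})\le G(\pi_2f_{\mathbf z})$.

(ii) Here $f_\lambda\in\mathcal B_R$, so $G_{\mathbf z}(\pi_1\tilde f_{\mathbf z})\le G_{\mathbf z}(\pi_1f_\lambda)$. Applying Proposition 1 to both sides gives
$$\tfrac12G(\pi_1\tilde f_{\mathbf z})\le\tfrac32D(\lambda)+C\Psi+CR\sqrt{\lambda\Psi}\le C(\lambda R^2+\Psi).\qquad∎$$

**Proof of Corollary 1:** Insert the stated parameters in Theorems 1 and 2. Then use $D(\lambda)\le\lambda^q$, and $\Psi(\lambda)\le\epsilon_*$ for $\lambda\ge\lambda_*$. ∎

**Proof of Theorem 3:** We use Assouad's method and a two-point test [15]. Slowly refreshing chains are a standard device for lower bounds with Markov data; see for example [8]. Below, $c_0>0$ is a sufficiently small constant.

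*Step 1: the kernel.* Let $(\mathbf e_i)$ be the standard basis of $\ell^2$, and put $p_i=\sigma i^{-\kappa}\mathbf e_i$ with $0<\sigma\le1$. Let $X$ consist of the points $p_i$ and the closed disc of radius $\sigma$ about $0$ in $\operatorname{span}(\mathbf e_1,\mathbf e_2)$. This set is compact. Take all $n$ kernels equal to $\langle x,x'\rangle$.

Every $f\in\mathcal H$ satisfies
$$\|f\|_K^2=\sigma^{-2}\sum_ii^{2\kappa}f(p_i)^2,\qquad\|f\|_\infty\le(1+2^\kappa)\sup_i|f(p_i)|.$$
For $f\in\mathcal B_1$, round each $f(p_i)$ toward zero to a multiple $\epsilon k_i$ of $\epsilon$. With $N=(\sigma/\epsilon)^s$, the integers $k_i$ satisfy $\sum_i(i/N)^{2\kappa}k_i^2\le N$. Let $\vartheta(v)=\sum_{k\in\mathbb Z}e^{-vk^2}$. The logarithm of the number of such integer sequences is at most
$$N+\sum_{i\ge1}\ln\vartheta\big((i/N)^{2\kappa}\big)\le N\Big(1+\int_0^\infty\ln\vartheta(v^{2\kappa})\,dv\Big).$$
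The integral is finite. So Assumption 1 holds once $\sigma=\sigma(s,C_s)$ is small enough.

*Step 2: the chains and the labels.* Given $\rho$, start the chain from $\rho$. At each step draw a fresh point from $\rho$ with probability $\min\{1,2/\tau\}$, and otherwise repeat the current point. The mixing time is at most $\tau$, since $e^{-2}<1/4$. The expected number of fresh draws, including the first, is at most $3\bar m$. Hence the laws of the samples satisfy
$$\mathrm{KL}(\mathrm P_\rho,\mathrm P_{\rho'})\le3\bar m\,\mathrm{KL}(\rho,\rho').\tag{13}$$

For $j\ge0$ and $|h|\le C_1/12$, say that a point has *type $(j,h)$* if
$$\eta_0=\tfrac34t_j,\qquad\Delta=\frac{3C_2}{2C_1}t_jh.$$
At such a point $f_B=h$, $t_{j+1}<\gamma\le t_j$ and $\eta_{\pm1}\ge1/16$. The divergence between the label distributions of types $(j,h)$ and $(j,-h)$ is thus at most $Ct_j^2h^2$. By (4), the prediction $0$ has conditional excess risk $\frac34C_2t_jh^2$, and every prediction $t$ with $th\le0$ has at least this excess.

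In all constructions, unused mass is placed at the origin with label $0$. We identify $f_B$ with a linear function that agrees with it on the support of $\rho_X$.

Take $\lambda=\lambda_*$ in the definitions of $d_j$, $b_j$ and $J$. If $J=0$, then $\epsilon_*\ge1$ and $\lambda_*\ge1$, so that $b_0\le(1+u)/\bar m<w_0$, a contradiction. Thus $J\ge1$. Put
$$I=\{j<J:d_j\ge1\},\qquad\Sigma_1=\sum_{j\in I}\frac{d_j}{\bar mt_j},\qquad\Sigma_2=\frac u{\bar mt_{J-1}}.$$
By (5), $\Sigma_1\le\epsilon_*\le5\Sigma_1+20\Sigma_2$. For part (i) it suffices to prove $\mathcal R(\hat f)\ge c\Sigma_1$ and $\mathcal R(\hat f)\ge c\Sigma_2$.

*Step 3: the bound $c\Sigma_1$.* We may assume $I\ne\emptyset$. Group the indices $j\in I$ according to the interval $(2^{-k-1},2^{-k}]$ that contains $F_j$. Let $I'$ consist of the largest index of each group. Since $d_j/t_j=\lambda_*^{-s/2}F_j^{s/2}2^{j(1-s/2)}$, geometric summation gives
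$$\sum_{j\in I'}\frac{d_j}{\bar mt_j}\ge c\Sigma_1,\qquad\sum_{j\in I',\,j\ge i}\frac{F_j}4\le F_i\quad(i\ge0).\tag{14}$$

Assign consecutive blocks of the points $p_1,p_2,\dots$ to the indices $j\in I'$, in decreasing order of $j$. Block $j$ has $\lceil d_j\rceil$ points. By the geometric decay of $d_j$, its points $p_i$ have $i\le Cd_j$. Spread the mass $F_j/4$ uniformly over block $j$. Give each of its points the type $(j,\pm h_j)$, with a free sign at each point, where
$$h_j^2=\frac{c_0d_j}{\bar mt_jw_j}\le c_0.$$
The last inequality holds because $j<J$.

By (14), each of these distributions has noise profile $F$. For small $c_0$,
$$G(0)\le\sum_{j\in I'}w_jh_j^2\le\epsilon_*,\qquad\|f_B\|_K^2\le C\sum_{j\in I'}d_j^{2/s}h_j^2\le\frac{Cc_0\Sigma_1}{\lambda_*}\le\frac{\epsilon_*}{\lambda_*}.$$
So $D(\lambda)\le\epsilon_*\min\{1,\lambda/\lambda_*\}\le\lambda^q$ for all $\lambda>0$, and all these chains belong to $\mathcal P$.

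By (13), changing one sign in block $j$ gives a divergence of at most $C\bar m(F_j/d_j)t_j^2h_j^2=Cc_0\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Under independent uniform signs, each of the points $p_i$ used therefore satisfies $\hat f(p_i)f_B(p_i)\le0$ with probability at least $1/4$.

Give a point of block $j$ the weight $\frac34C_2t_jh_j^2F_j/(4\lceil d_j\rceil)$. By (14), the total weight $W$ is at least $c\Sigma_1$. Let $W'\le W$ be the weight of the points with $\hat f f_B\le0$. Then $G(\hat f)\ge W'$, and $W'$ has mean at least $W/4$. Hence $W'\ge W/8$ with probability at least $1/7>\delta$. The same holds for some fixed choice of signs, so $\mathcal R(\hat f)\ge c\Sigma_1$.

*Step 4: the bound $c\Sigma_2$.* Let $j=J-1$. Give $p_1$ the mass $F_j$ and the type $(j,\pm h)$, where
$$h^2=\frac{c_0u}{\bar mt_jw_j}\le c_0.$$
Both distributions have noise profile $F$. For small $c_0$ we have $\|f_B\|_K=|h|/\sigma\le1$, so $D(\lambda)\le\min\{1,\lambda\}\le\lambda^q$.

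By (13), the divergence between the two sample laws is at most $Cc_0u\le u/4$. The Bretagnolle–Huber inequality [15] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So, under one of the two laws, $\hat f(p_1)f_B(p_1)\le0$ with probability at least $\delta^{1/4}/4>\delta$. On this event $G(\hat f)\ge\frac34C_2c_0\Sigma_2$. This proves (i).

*Step 5: kernel expansions.* It remains to prove $\mathcal R(\hat f)\ge c(u/\bar m)^q$ in part (ii). For $q=1$ this follows from Step 4. Let $q<1$ and $\mu=u/(8\bar m)\le1/16$. We use two points:

- $x'=\sigma\mu^{(1-q)/2}\mathbf e_1$, with label $1$ and mass $c_0\mu^q$;
- $x''=\sigma(\mathbf e_1+\mathbf e_2)/2$, with label $0$ and mass $\mu$.

Here $\gamma=1$, so every $F$ is a noise profile. The function $\langle\mathbf e_1-\mathbf e_2,\cdot\rangle/|x'|$ has zero risk. Therefore, for small $c_0$,
$$D(\lambda)\le\min\{c_0\mu^q,\ 2\sigma^{-2}\mu^{q-1}\lambda\}\le c_0^{1-q}(2\sigma^{-2})^q\lambda^q\le\lambda^q.$$

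By Jensen's inequality, $x''$ is never observed with probability at least $(1-\mu)^{3\bar m}\ge\delta^{3/4}>\delta$. On this event $\hat f$ is a multiple of $\langle\mathbf e_1,\cdot\rangle$. Writing $v=\hat f(x')$, we obtain
$$G(\hat f)=\mu^q\{C_1c_0(1-v)_++C_2v^2/4\}\ge c\mu^q.$$
By the representer theorem, this applies to $f_{\mathbf z}$ for every choice of $\lambda$. ∎

**Proof of Corollary 2:** By monotonicity, $\epsilon_*\le\inf_\lambda\{\lambda^q+\Psi(\lambda)\}\le2\epsilon_*$. Here $w_j\asymp t_j^{a+1}$. With $\zeta=1/(\bar m\lambda^{s/2})$,
$$\Psi(\lambda)\asymp\sum_j\min\big\{t_j^{a+1},\ \zeta\,t_j^{s(a+1)/2-1}\big\}+\sum_j\min\Big\{t_j^{a+1},\ \frac u{\bar mt_j}\Big\}.$$
The second sum is of order $(u/\bar m)^{(a+1)/(a+2)}$ and does not depend on $\lambda$.

For $\zeta\le1$, the two arguments of the first minimum cross at $t_j^{a+1}\asymp\zeta^{1/\nu}$. The first sum is therefore of order $\zeta$ if $s(a+1)>2$, of order $\zeta\ln(e/\zeta)$ if $s(a+1)=2$, and of order $\zeta^{1/\nu}$ if $s(a+1)<2$.

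In each case, at $\lambda=r(\bar m)^{1/q}$ both this sum and $\lambda^q$ are of order $r(\bar m)$. One is nonincreasing in $\lambda$ and the other is increasing, so the infimum of their sum has the same order. ∎
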